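# Linear Convergence of Frank-Wolfe Methods with an Approximate Dual Maximization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization over a graph-structured support set $\mathcal D$ that is accessed through a $\delta$-approximate dual maximization oracle (DMO). For $\delta<1$, Zhou and Sun obtained the rate $O(1/t)$ over the relaxed set $\mathcal D/\delta$, with or without quadratic growth. We give a reweighted Frank-Wolfe method that converges as $O(1/t^2)$ over the same set under their growth condition. Over $(1+\gamma)\mathcal D/\delta$, with $\gamma>0$ arbitrarily small, it converges linearly under a growth condition that includes all strongly convex objectives. If the solution combines $k$ atoms and the condition number is $\kappa$, it uses $\tilde O\big(k\delta^{-2}(\kappa+1/\gamma)\big)$ oracle calls in any dimension. For $\delta\le3/4$, this is optimal up to logarithmic factors among deterministic methods that always stay in the relaxed set. The factor $1/\delta$ is a sharp threshold for dimension-free linear convergence.

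## 1. Introduction

Let $\mathbb M$ be a family of subsets that covers $[d]$, such as the small connected subgraphs of a graph. The graph-structured convex optimization problem is

$$\min_{x\in\mathcal D}f(x),\qquad \mathcal D=\mathcal D(C,\mathbb M):=\operatorname{conv}\{x:\|x\|_2\le C,\ \operatorname{supp}(x)\subseteq S\text{ for some }S\in\mathbb M\},\tag{1}$$

where $f$ is convex and $L$-smooth. A Frank-Wolfe (FW) step over $\mathcal D$ requires maximizing $\|z_S\|_2$ over $S\in\mathbb M$. This is NP-hard in general, but for many models it can be done efficiently within a factor $\delta$.

Zhou and Sun (2022) analyzed FW with such an oracle. Their iterates lie in $\mathcal D/\delta$ and have error $O(LC^2/(\delta^2t))$. Under quadratic growth with condition number $\kappa$, they proved the faster rate $O(e^{4\kappa}/t^2)$, but only when $\delta=1$ and $\|x^*\|_2=C$. For every $\delta<1$ their bound remains of order $1/t$. This leaves the question:

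> *How fast can a method converge, independently of the dimension, when its oracle is only a constant-factor approximation?*

**Our contributions.** Suppose that the solutions are convex combinations of $k$ of the generating vectors in (1), and put $m=k/\delta^2$. The boundary assumption $\|x^*\|_2=C$ gives $k=1$, and every instance has some finite $k$.

- Over $(1+\gamma)\mathcal D/\delta$, our method reaches error $\varepsilon$ in
$$O\Big(m\kappa\ln\frac1\varepsilon+\frac m\gamma\ln\frac{2m}\gamma\Big)$$
iterations (Theorem 5.2). An iteration makes two DMO calls if $k=1$, and logarithmically many in general. The slack $\gamma$ affects only an additive term of this count.
- Over $\mathcal D/\delta$ itself, under the hypotheses of Zhou and Sun's Theorem 5.10, the rate improves from $O(1/t)$ to $O(1/t^2)$ for every $\delta<1$. No boundary assumption is needed, and the factor $e^{4\kappa}$ disappears (Theorem 5.3).
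- We prove lower bounds that match these rates up to logarithmic factors. Below the radius $1/\delta$ there is no dimension-free convergence, and at $1/\delta$ there is no dimension-free linear convergence (Theorems 3.2 and 3.3).

### 1.1 Related work

**Approximate oracles.** Absorbing a multiplicative oracle error into the radius of the constraint goes back at least to Bach (2013); see also Blondel et al. (2017). Their general rates are sublinear. Under additional assumptions, Bach also obtains linearly convergent decompositions of a given point. Pan and Qiang (2024) test variants of Zhou and Sun's method experimentally. Cutting-plane techniques give a logarithmic dependence on the accuracy, with approximate oracles (Garber, 2017; Hazan et al., 2018) and with exact ones (Halbey et al., 2026), but their oracle counts grow polynomially with $d$.

**Linearly convergent FW variants.** Dimension-free linear rates are known for certain polytopes (Garber and Meshi, 2016; Garber, 2020; Garber and Wolf, 2021), for the spectrahedron (Garber, 2026a), and with stronger oracles (Allen-Zhu et al., 2017; Ding et al., 2020). These results need exact or increasingly accurate oracles. When $\delta=1$ and $\|x^*\|_2=C$, Lemma 1 of Garber and Wolf (2021) with a constant step already gives a linear rate inside $\mathcal D$. We claim nothing new for that case.

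**Connections with other methods.** We use the known representation of the latent group norm as a minimum of diagonal quadratics (Obozinski et al., 2011; Micchelli et al., 2013; Bach, 2013). Inequality (10) below adapts the analysis of greedy sparse approximation by Shalev-Shwartz et al. (2010). Our lower bounds use resisting oracles (Nemirovski and Yudin, 1983). Garber (2026b) proves a lower bound linear in $\kappa$ for sparse projection oracles, and Theorem 3.3 is an analogue for DMOs.

## 2. Preliminaries

*Proofs are given in the appendix.*

**Notation and setup.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_S$ for the indicator vector of $S$, and $z_S$ for $z$ with the entries outside $S$ set to zero. The generating vectors in (1) are called *atoms*. Given $z$, a *$\delta$-DMO* returns some $S\in\mathbb M$ with
$$\|z_S\|\ge\delta\max_{S'\in\mathbb M}\|z_{S'}\|.$$

For a slack $\gamma\in[0,1]$, put $\rho=(1+\gamma)/\delta$ and $R=\rho C$. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and
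$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in\rho\mathcal D).$$

Let $\mathcal X^*$ be the solution set of (1), and let $[x]$ be the point of $\mathcal X^*$ nearest to $x$. The error is $h(x)=f(x)-\min_{\mathcal D}f$, which can be negative outside $\mathcal D$.

Fix $k$ such that every solution is a convex combination of $k$ atoms. By Carathéodory's theorem, $k=d+1$ always works. If all solutions have norm $C$, strict convexity of the Euclidean ball gives $k=1$. Define
$$m=\frac k{\delta^2},\qquad B=\max_{x^*\in\mathcal X^*}\|x^*\|\le C,\qquad \Lambda=\max_{x^*\in\mathcal X^*}\langle-\nabla f(x^*),x^*\rangle\ge0 .$$

**Assumption 2.1 (Growth).** There is $\mu\in(0,L]$ such that every $x\in\rho\mathcal D$ with $h(x)>0$ satisfies
$$\langle\nabla f(x),x-[x]\rangle\ge\tfrac\mu2\|x-[x]\|^2 .$$
We write $\kappa=L/\mu$.

This is a form of the restricted secant inequality (Zhang and Yin, 2013). It holds for every $\mu$-strongly convex $f$. By convexity it also follows, for $\gamma=0$, from the quadratic growth inequality used in the proof of Zhou and Sun's Theorem 5.10:
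$$h(x)\ge\tfrac\mu2\|x-[x]\|^2\qquad(x\in\mathcal D/\delta).\tag{QG}$$
For $0<\gamma\le1-\delta$, applying (QG) to $(x+[x])/2\in\mathcal D/\delta$ gives Assumption 2.1 with $\mu/2$.

When $\delta<1$, the set $\mathcal D$ lies in the interior of $\mathcal D/\delta$, so (QG) forces $\nabla f(x^*)=0$ and $\Lambda=0$. Assumption 2.1 also allows an active constraint.

## 3. Limits of approximate DMOs

**Definition 3.1 (Safe method).** Consider a deterministic method that knows $f$ and all parameters, accesses $\mathbb M$ only through $T$ calls to a $\delta$-DMO, and outputs $\hat x$. It is *$\rho$-safe* if $\hat x\in\rho\mathcal D(C,\mathbb M)$ for every $\mathbb M$ and every valid sequence of replies.

Zhou and Sun's methods, started at the origin, are safe for their respective radii, and so is ours. In this section $\rho>0$ is arbitrary and $\delta^2$ is rational. Each hard instance has a unique solution, which combines $k$ atoms and has $B^2=C^2/k$. For $k=1$ it therefore satisfies the boundary assumption.

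**Theorem 3.2 (Dependence on the radius).** Let $m>1$, $T\ge2(m-1)$, $v=(m-1)/T$ and $\alpha\in[0,1]$. For every $\rho$-safe method there is an $L$-smooth, $L$-strongly convex instance with $\Lambda=\alpha LB^2$ such that:

(a) if $\alpha=0$, then
$$h(\hat x)\ge LB^2\max\Big\{\tfrac13\big[1-\rho\delta(1-v/4)\big]_+^2,\ \tfrac18(1-1/m)^T\Big\};$$

(b) if $\rho=1/\delta$, then $h(\hat x)\ge\Lambda v/32$.

**Theorem 3.3 (Dependence on the condition number).** Let $\delta\le3/4$, $0<\mu\le L$ and $T\le\kappa m/8$. For every $\rho$-safe method there is an $L$-smooth, $\mu$-strongly convex instance with $h(\hat x)\ge\mu B^2$.

**Remark 3.4.** Theorem 3.2 separates three regimes.

- If $\rho<1/\delta$, the worst-case error is at least $LB^2(1-\rho\delta)^2/3$ for every $T$.
- If $\rho=1/\delta$, it is $\Omega(1/T)$ in general, and $\Omega(1/T^2)$ even under (QG).
- If $\rho=(1+\gamma)/\delta$, it is at least $LB^2\gamma^2/3$ as long as $2(m-1)\le T\le(m-1)/(8\gamma)$.

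Together with Theorem 3.3, this shows that $\Omega(m(\kappa+1/\gamma))$ calls are necessary when $\delta\le3/4$ and $\varepsilon<B^2\min\{\mu,L\gamma^2/3\}$.

## 4. A reweighted FW-type method

### 4.1 Ellipsoidal certificates

A reply $S$ certifies a whole ball of atoms, of which FW keeps only one. We retain more of this information in a single weight vector. Let
$$\mathcal P=\operatorname{conv}\big(\{0\}\cup\{\mathbf 1_S:S\in\mathbb M\}\big),\qquad N(x,p)=\sum_i\frac{x_i^2}{p_i},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. Call a pair $(x,p)$ *valid* if $p\in\mathcal P$ and $N(x,p)\le R^2$. The following fact is standard.

**Lemma 4.1.** The valid pairs form a convex set. If $(x,p)$ is valid, then $x\in\rho\mathcal D$, and in particular $\|x\|\le R$.

The projection $x$ of a point $b$ onto the ellipsoid $\{N(\cdot,p)\le R^2\}$ has $x_i=p_ib_i/(p_i+a)$ where $p_i>0$, and $x_i=0$ elsewhere. If this formula gives a feasible point at $a=0$, then $a=0$. Otherwise $a>0$ solves the monotone scalar equation $N(x,p)=R^2$. With $g=b-x$, it follows that
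$$p_ig_i=ax_i,\qquad g_ix_i\ge0,\qquad\langle g,x\rangle=aR^2.\tag{2}$$

### 4.2 The algorithm

**Algorithm 1 (Reweighted FW).** The input is $L$, $R$ and finite sets $H_t\subset(0,1/4]$. Start at $x_0=p_0=0$. For $t=0,1,\dots$:

1. Put $p=p_t$ and $b=x_t-\nabla f(x_t)/L$. Compute $x,a,g$ as above, and put $P_i=p_i+a$.
2. Call the DMO on $g$ to get $S_0$. For each $\eta\in H_t$, call it on the vector with entries $g_i\sqrt{P_i/(P_i+\eta)}$ to get $S_\eta$.
3. Form the following candidates, in addition to $(x,p)$ itself.
   - For each returned $S$ with $g_S\ne0$, the *FW candidate* $(Rg_S/\|g_S\|,\ \mathbf 1_S)$.
   - For each $\eta\in H_t$, the *reweighted candidate* $\big((x+\xi)/\nu,\ q/(1+\eta)\big)$, where
$$q=p+\eta\mathbf 1_{S_\eta},\qquad \xi_i=\frac{\eta g_i}{P_i+\eta}\mathbf 1_{S_\eta}(i),\qquad \nu=\frac12\Big(1+\eta+\frac{N(x+\xi,q)}{R^2}\Big).$$
4. Among all pairs on the segments from $(x,p)$ to a candidate, let $(x_{t+1},p_{t+1})$ be one whose first component is nearest to $b$.

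The reweighted candidate is valid because $(1+\eta)N(x+\xi,q)\le\nu^2R^2$ by the AM-GM inequality. Hence all iterates lie in $\rho\mathcal D$. An iteration uses one gradient, one scalar equation, $1+|H_t|$ DMO calls, and $O(d)$ further operations per call.

Adding weight $\eta$ to a coordinate is less effective when $P_i$ is small compared with $\eta$, and the query in Step 2 discounts such coordinates accordingly. The growth assumption pays for this discount, because any part of the solution on poorly covered coordinates also contributes to $\|x-x^*\|$.

**Definition 4.2.** For $\tau\in(0,1/4]$, a set $H$ is *$\tau$-adapted* if it contains all powers of two in $[\tau^2/m,\,1/4]$, or if $k=1$ and $\delta^2\tau\in H$.

## 5. Convergence analysis

Throughout this section, $K=308\,m$. The constants have not been optimized. Without any growth assumption, the method keeps the rate of Zhou and Sun's Theorem 5.4.

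**Proposition 5.1.** For any sets $H_t$, the values $f(x_t)$ are nonincreasing, and $h(x_t)\le12LR^2/(t+2)$ for $t\ge1$.

### 5.1 Linear rate over $(1+\gamma)\mathcal D/\delta$

**Theorem 5.2 (Main result).** Let $\delta,\gamma\in(0,1]$ and suppose that Assumption 2.1 holds. Put $\tau=(4\kappa+2/\gamma)^{-1}$, and let every $H_t$ be $\tau$-adapted. Then, for all $t\ge0$, we have $x_{t+1}\in(1+\gamma)\mathcal D/\delta$ and
$$h(x_{t+1})\le4LR^2\exp\Big(-\max\Big\{\frac{\tau t}K,\ \frac{t-t_0}{4\kappa K}\Big\}\Big),\qquad t_0=\frac{2K}\tau\ln\frac{10\sqrt{\kappa m}}\tau .$$
In particular, error $\varepsilon\le LR^2$ is reached after
$$O\Big(m\kappa\ln\frac{4LR^2}\varepsilon+\frac m\gamma\ln\frac{2m}\gamma\Big)$$
iterations. Two DMO calls per iteration suffice if $k=1$, and $O(\ln(2m\kappa/\gamma))$ suffice in general.

By Remark 3.4, for $\delta\le 3/4$ the joint dependence on $k$, $\delta$, $\kappa$ and $\gamma$ is optimal up to logarithmic factors.

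### 5.2 Rate over $\mathcal D/\delta$

**Theorem 5.3.** Let $\gamma=0$ and suppose that Assumption 2.1 holds. Fix $n\ge1$, and let $H_t$ be $\tau_t$-adapted, where
$$\tau_t=\frac{3K}{24\kappa K+(t-n-1)_+}.$$
Then $x_{2n+1}\in\mathcal D/\delta$ and
$$h(x_{2n+1})\le\frac{4LC^2}{\delta^2}\,e^{-n/(8\kappa K)}+\frac{36K\Lambda}n+\frac{270K^2LB^2}{n^2}.$$
If $\delta<1$ and (QG) holds, the middle term vanishes.

For $m\ge2$ and $\Lambda\le LB^2$, Theorem 3.2 shows that both polynomial terms are necessary, up to the logarithmic number of calls per iteration when $k>1$.

The table compares the numbers of DMO calls when $\delta<1$ and $\|x^*\|=C$. Absolute constants are omitted.

| Result | Iterates in | Growth | DMO calls for error $\varepsilon$ |
|---|---|---|---|
| Zhou and Sun, Thm. 5.4 | $\mathcal D/\delta$ | none | $LC^2/(\delta^2\varepsilon)$ |
| Zhou and Sun, Thm. 5.10 | $\mathcal D/\delta$ | (QG) | $e^{2\kappa}\sqrt{h(x_0)/\varepsilon}+\kappa LC^2(\delta^{-2}-1)/\varepsilon$ |
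| Theorem 5.3 | $\mathcal D/\delta$ | (QG) | $\delta^{-2}\big(\kappa\ln\frac{4LR^2}{\varepsilon}+\sqrt{LC^2/\varepsilon}\big)$ |
| Theorem 5.2 | $(1+\gamma)\mathcal D/\delta$ | Assumption 2.1 | $\delta^{-2}\big(\kappa\ln\frac{4LR^2}{\varepsilon}+\frac1\gamma\ln\frac2{\gamma\delta}\big)$ |

**Remark 5.4 (Unknown parameters).** The set of powers of two in $[T^{-2},1/4]$ is $\tau$-adapted whenever $T\ge m/\tau$. A run of $T$ iterations with this grid needs only $L$ and $R$, and makes $O(\ln T)$ calls per iteration.

**Remark 5.5 (Head projections).** The oracle of Hegde et al. (2015) has $\delta^2=1/14$, but returns sets from a larger model $\mathbb M^+$. Our upper bounds use membership of the replies in $\mathbb M$ only through Lemma 4.1. They therefore hold for this oracle, with $\rho\mathcal D(C,\mathbb M^+)$ replacing $\rho\mathcal D$ in the assumptions and conclusions.

## 6. Discussion and conclusion

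A constant-factor DMO suffices for dimension-free linear convergence once the relaxation factor exceeds $1/\delta$. For safe methods with $m>1$, a factor of $1/\delta$ or less does not suffice.

The lower bounds apply to deterministic methods that see $\mathbb M$ only through the oracle, in a dimension that grows with $T$. They do not rule out faster methods that exploit a known graph. We have not closed the logarithmic gaps, nor proved that the linear dependence on $\kappa$ is necessary for $\delta>3/4$. The analysis assumes exact arithmetic, and we report no experiments.

## Appendix A. Proofs

### A.1 The resisting oracle

Both lower bounds use the same scheme. For the $t$-th query $z^t$, let $w_t(S)=\|z^t_S\|^2$. The adversary builds a new set $S_t$ and replies with a heaviest set among $S_1,\dots,S_t$ and the singletons. After the last query it chooses disjoint sets $V_1,\dots,V_k$. We will ensure that, for all $t$,
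$$w_t(S_{t'})\le w_t(S_t)\quad(t'>t),\qquad \delta^2w_t(V_j)\le w_t(S_t)\quad(j\le k).\tag{3}$$

Let $\mathbb M_0$ consist of $S_1,\dots,S_T$ and the singletons, and let $\mathbb M=\mathbb M_0\cup\{V_1,\dots,V_k\}$. By (3), the replies are valid for both models. The hard instance uses $\mathbb M$, while safety for $\mathbb M_0$ gives
$$\hat x\in\rho\mathcal D(C,\mathbb M_0),\qquad\text{and hence}\qquad\|\hat x_{[d]\setminus U}\|_1\le\rho C,\quad U=\textstyle\bigcup_tS_t.\tag{4}$$

### A.2 Proof of Theorem 3.2

**The instance.** Take $d$ large and such that $dk^{-1}m^{-i}(1-1/m)^j$ is an integer whenever $i+j\le T$. Put
$$\sigma=C/\sqrt{kd},\qquad x^*=\sigma\mathbf 1,\qquad f(x)=\tfrac L2\|x-(1+\alpha)x^*\|^2 .$$

The sets $S_1,\dots,S_{t-1}$ cut $[d]$ into $2^{t-1}$ cells. Let $S_t$ consist of the $w_t$-heaviest fraction $1/m$ of each cell. At the end, let $V_1,\dots,V_k$ partition $[d]$, each taking a fraction $1/k$ of each final cell.

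Fix a cell present at query $t$. Every later set $S_{t'}$ takes a fraction $1/m$ of it, and every $V_j$ takes a fraction $1/k\ge1/m$. The average weight of either part is at most that of the heaviest fraction $1/m$. Since $k/m=\delta^2$, summing over the cells gives (3).

The vector $x^*$ is the average of the $k$ atoms $k\sigma\mathbf 1_{V_j}$. All members of $\mathbb M$ have size at most $d/k$, so
$$\langle\mathbf 1,x\rangle\le C\sqrt{d/k}=\langle\mathbf 1,x^*\rangle\qquad(x\in\mathcal D).$$
Since $-\nabla f(x^*)=L\alpha\sigma\mathbf 1$, the point $x^*$ is the solution. It has $B^2=C^2/k$ and $\Lambda=\alpha LB^2$.

**A separating vector.** Let $\mathbb E$ denote the average over the coordinates, and write $\hat x=\sigma(\mathbf 1+e)$. Then
$$h(\hat x)=LB^2\big(\tfrac12\mathbb Ee^2-\alpha\,\mathbb Ee\big).\tag{5}$$
Under $\mathbb E$, the indicators $\mathbf 1_{S_t}$ are independent Bernoulli variables of mean $1/m$. Thus $\zeta=\frac mT\sum_t\mathbf 1_{S_t}-\mathbf 1$ satisfies
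$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=v\le\tfrac12,\qquad\mathbb E\zeta^3=\frac{(m-1)(m-2)}{T^2}\le v^2 .$$

For $\beta\in(0,1]$, put $y=\mathbf 1-\beta\zeta$. By symmetry in $t$,
$$\|y_{S_t}\|^2=\frac dm\mathbb E[(1+\zeta)y^2]=\frac dm\big(1-2\beta v+\beta^2v+\beta^2\mathbb E\zeta^3\big)\le\frac dm\Big(1-\frac{\beta v}4\Big)^2 .$$
Since $|y_i|\le m+1$, the same upper bound holds for singletons when $d$ is large. By (4), $\langle y,\hat x\rangle\le\rho C\sqrt{d/m}\,(1-\beta v/4)$, that is,
$$\mathbb E[ye]\le\rho\delta(1-\beta v/4)-1.\tag{6}$$

**Part (a).** Take $\beta=1$, so that $\mathbb Ey^2=1+v\le3/2$. The first bound follows from (5), (6) and Cauchy-Schwarz.

For the second bound, the set $Z=[d]\setminus U$ has size $d(1-1/m)^T$. For large $d$ we have $\sigma|Z|\ge2\rho C$, so by (4) the mean of $\hat x$ on $Z$ is at most $\sigma/2$. Hence
$$\|\hat x-x^*\|^2\ge|Z|\sigma^2/4=B^2(1-1/m)^T/4 .$$

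**Part (b).** Take $\beta=1/4$, and put $r=(\mathbb Ee^2)^{1/2}$. By (6),
$$\mathbb Ee=\mathbb E[ye]+\tfrac14\mathbb E[\zeta e]\le-\frac v{16}+\frac{\sqrt v\,r}4 .$$
Substituting this into (5) and minimizing over $r$ gives
$$h(\hat x)\ge LB^2\Big(\frac{\alpha v}{16}-\frac{\alpha^2v}{32}\Big)\ge\frac{\Lambda v}{32}.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.3

Choose an integer $s\ge\max\{2,256\rho^2\}$ such that $\delta^2s$ is an integer. Let $[d]$ consist of $T\delta^2s+k$ blocks of size $s$, and let $\Pi$ be the orthogonal projection that averages within each block. With $\sigma=C/(k\sqrt s)$ and $\beta=4\mu\sigma$, put
$$f(x)=\tfrac L2\|x-\Pi x\|^2+\tfrac\mu2\|\Pi x\|^2-\beta\langle\mathbf 1,x\rangle .$$

At query $t$, rank the unused blocks by their heaviest coordinate. Let $S_t$ contain one heaviest coordinate from each of the top $\delta^2s$ blocks, and mark these blocks as used. Let $V_1,\dots,V_k$ be the blocks that are never used. No coordinate in a block still unused after query $t$ outweighs any coordinate of $S_t$, which gives (3).

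Put $x^*=\sigma\mathbf 1_{V_1\cup\dots\cup V_k}$, an average of $k$ atoms. The vector $g^*=-\nabla f(x^*)$ equals $3\mu\sigma$ on the sets $V_j$ and $4\mu\sigma$ elsewhere. Members of $\mathbb M_0$ have size at most $\delta^2s$, and $4\delta\le3$. Hence
$$C\max_{S\in\mathbb M}\|g^*_S\|=3\mu\sigma\sqrt s\,C=\langle g^*,x^*\rangle .$$
So $x^*$ is the solution, with $B^2=C^2/k$ and $f(x^*)=-\frac72\mu B^2$.

Let $q$ equal $\beta$ on $U$, $-\beta/(s-1)$ on the other coordinates of the used blocks, and $0$ elsewhere. Then $\Pi q=0$ and $\|q\|^2\le2\beta^2T\delta^2s$. Also,
$$\tfrac L2\|\hat x-\Pi\hat x\|^2\ge\langle q,\hat x\rangle-\|q\|^2/(2L).$$
The vector $q-\beta\mathbf 1$ vanishes on $U$, and its entries have magnitude at most $2\beta$. By (4),
$$f(\hat x)\ge-2\beta\rho C-\frac{\beta^2T\delta^2s}L=-\mu B^2\Big(\frac{8\rho}{\sqrt s}+\frac{16T}{\kappa m}\Big)\ge-\tfrac52\mu B^2 .\qquad\blacksquare$$

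### A.4 Proofs of Lemma 4.1 and Proposition 5.1

**Lemma 4.1.** The function $N$ is jointly convex, so the valid pairs form a convex set. Write $p=\sum_S\alpha_S\mathbf 1_S$ with $\alpha_S\ge0$ and $\sum_S\alpha_S\le1$, and put $y_i=x_i/p_i$. Then $x=\sum_S\alpha_Sy_S$, and
$$\sum_S\alpha_S\|y_S\|\le\Big(\sum_S\alpha_S\|y_S\|^2\Big)^{1/2}=N(x,p)^{1/2}\le R .$$
Hence $x\in\rho\mathcal D$. $\blacksquare$

From now on, fix an iteration and use the notation of Algorithm 1. Put $e=x-x_t$ and
$$\Delta_1=\|x_t-b\|^2-\|x-b\|^2,\qquad\Delta_2=\|x-b\|^2-\|x_{t+1}-b\|^2,\qquad\Delta=\Delta_1+\Delta_2 .$$
Since $x_t$ lies in the ellipsoid, the projection property gives $\langle g,e\rangle\ge0$. Thus $\Delta_1=\|e\|^2+2\langle g,e\rangle\ge0$. Also $\Delta_2\ge0$ by Step 4. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac L2\Delta.\tag{7}$$

If $v$ is the first component of a candidate, then for all $\alpha\in[0,1]$,
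$$\Delta_2\ge2\alpha\langle g,v-x\rangle-\alpha^2\|v-x\|^2 .\tag{8}$$
When $\beta:=\langle g,v-x\rangle>0$, optimizing over $\alpha$ yields
$$\Delta_2\ge\min\{\beta,\ \beta^2/\|v-x\|^2\}.\tag{9}$$
For an FW candidate, (2) gives $\langle v,x\rangle\ge0$, and so $\|v-x\|^2\le2R^2$.

**Proposition 5.1.** Monotonicity follows from (7). Let $x^*\in\mathcal X^*$, $\alpha\in[0,1]$ and $z=x_t+\alpha(x^*-x_t)$. Since $\langle g,e\rangle\ge0$,
$$\|z-b\|^2\ge\|g\|^2-2\langle g,z-x\rangle\ge\|g\|^2-2\alpha\langle g,x^*-x\rangle .$$
If $g\ne0$, the FW candidate $v$ of $S_0$ has $\langle g,v\rangle\ge\langle g,x^*\rangle$, because $\delta R\ge C$. Then (8) gives
$$\|x_{t+1}-b\|^2\le\|z-b\|^2+2\alpha^2R^2,$$
and this is trivial if $g=0$. Now (7), convexity and $\|x^*-x_t\|\le2R$ imply
$$h(x_{t+1})\le(1-\alpha)h(x_t)+3\alpha^2LR^2 .$$
Induction with $\alpha=2/(t+2)$ proves the claim. $\blacksquare$

### A.5 The progress of one iteration

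Let $G$ be the largest value of $\|g_S\|$ over the sets returned in Step 2. The first call ensures that $\|g_S\|\le G/\delta$ for every $S\in\mathbb M$.

Call $u$ a *$\tau$-comparator* if $u=u_1+\dots+u_k$, where each $u_j$ is supported in some $T_j\in\mathbb M$ and $\sum_j\|u_j\|\le(1-2\tau)\delta R$. Let $I=\bigcup_jT_j$. Since $g_ix_i\ge0$ and $\|g_I\|^2\le kG^2/\delta^2$,
$$\langle g,u-x\rangle\le\langle g_I,u-x\rangle\le\sqrt m\,G\,\|u-x\|.\tag{10}$$

The next lemma is the main step.

**Lemma A.1.** Let $H_t$ be $\tau$-adapted, and let $u$ be a $\tau$-comparator. If $G^2>152\Delta_2$, then
$$\langle g,u-x\rangle+\frac\tau4RG\le\frac\tau2\|u-x\|^2+\frac{76m}\tau\Delta_2 .$$

*Proof.* Dividing $b$, $x$, $g$ and $u$ by $R$ leaves $p$, $a$ and the validity of the replies unchanged. So we may assume $R=1$.

Suppose first that $G\ge2a$. By (2), the FW candidate attaining $G$ has $\langle g,v-x\rangle=G-a\ge G/2$. Then (9) gives $\Delta_2\ge\min\{G/2,G^2/8\}$, and the hypothesis forces $\Delta_2\ge G/2$. Moreover,
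$$\langle g,u-x\rangle\le\langle g,u\rangle\le\frac G\delta\sum_j\|u_j\|\le G .$$
The left side of the claim is thus at most $2G\le4\Delta_2$, which suffices.

Suppose from now on that $G<2a$, and put $y=g/a$. By (2),
$$x_i=p_iy_i,\qquad\langle y,x\rangle=N(x,p)=1 .$$
Also $\|y_S\|<2$ for every returned $S$. For $\eta\in H_t$, define
$$W_\eta=\sum_{i\in S_\eta}y_i^2\frac{P_i}{P_i+\eta}.$$

**Step 1: a large reply gives progress.** We show that
$$a\eta(W_\eta-1)\le76\Delta_2\qquad(\eta\in H_t).\tag{11}$$
We may assume $W_\eta>1$. Consider the reweighted candidate of $\eta$. For $i\in S_\eta$, put $\theta_i=\eta/(P_i+\eta)$. Then $\xi_i=a\theta_iy_i$ and
$$x_i+\xi_i=y_i(p_i+a\theta_i)=y_i(1-\theta_i)(p_i+\eta).$$
Consequently,
$$\frac{(x_i+\xi_i)^2}{p_i+\eta}=y_i^2(1-\theta_i)(p_i+a\theta_i)=p_iy_i^2+2y_i\xi_i-\eta y_i^2\frac{P_i}{P_i+\eta}-\frac{\xi_i^2}a .$$
Each coordinate outside $S_\eta$ contributes $p_iy_i^2$ to $N(x+\xi,q)$. Summing gives $\nu=1+A-\Gamma$, where
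$$A=\langle y,\xi\rangle,\qquad\Gamma=\tfrac12\big(\eta(W_\eta-1)+\|\xi\|^2/a\big)>0 .$$

Since $a\theta_i\le\eta$, we have $0\le A\le\eta\|y_{S_\eta}\|^2\le1$, and so $0<\nu\le2$. For $v=(x+\xi)/\nu$,
$$\beta=\langle g,v-x\rangle=\frac{a\Gamma}\nu\ge\frac{a\Gamma}2 .$$
Next, $\nu(v-x)=\xi+(\Gamma-A)x$. Using $\|x\|\le1$, $A\le2\|\xi\|$ and $\|\xi\|^2\le2a\Gamma$, we get
$$\nu^2\|v-x\|^2\le(3\|\xi\|+\Gamma)^2\le\big(\sqrt{18a\Gamma}+\Gamma\big)^2\le19\,\Gamma(a+\Gamma).$$
Hence (9) yields
$$\Delta_2\ge\min\Big\{\frac{a\Gamma}2,\ \frac{a^2\Gamma}{19(a+\Gamma)}\Big\}\ge\frac{\min\{a\Gamma,a^2\}}{38}.$$
But $a^2>G^2/4>38\Delta_2$. So $a\Gamma\le38\Delta_2$, which implies (11).

**Step 2: small replies bound the comparator.** Replace each entry $u_{ji}$ by $u_i|u_{ji}|/\sum_l|u_{li}|$. This preserves the sum $u$, does not increase the magnitude of any entry, and ensures $\sum_ju_{ji}^2\le u_i^2$.

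Put $\omega_j=\sum_iu_{ji}^2/P_i$ and $r=\|u-x\|$. By Cauchy-Schwarz,
$$\frac{u_i^2}{p_i+a}\le\frac{x_i^2}{p_i}+\frac{(u_i-x_i)^2}a,\qquad\text{so}\qquad\sum_j\omega_j\le1+\frac{r^2}a.\tag{12}$$

Let $c_j=\|u_j\|/\delta$, so that $\sum_jc_j\le1-2\tau$. Define
$$\lambda_j=c_j+\frac{1-\sum_lc_l}k .$$
Then $\sum_j\lambda_j=1$ and $\lambda_j\ge\max\{c_j,2\tau/k\}$. Since $H_t$ is $\tau$-adapted, it contains some $\eta_j\in[\delta^2\tau\lambda_j/2,\ \delta^2\tau\lambda_j]$.

The DMO guarantee for the query indexed by $\eta_j$ gives
$$\sum_{i\in T_j}y_i^2\frac{P_i}{P_i+\eta_j}\le\frac{W_{\eta_j}}{\delta^2}.$$
By Cauchy-Schwarz,
$$\langle y,u_j\rangle^2\le\frac{W_{\eta_j}}{\delta^2}\big(\|u_j\|^2+\eta_j\omega_j\big)\le\lambda_jW_{\eta_j}\,(c_j+\tau\omega_j).$$
The AM-GM inequality and (11) then give
$$2\langle y,u_j\rangle\le\lambda_jW_{\eta_j}+c_j+\tau\omega_j\le\lambda_j+\frac{152\Delta_2}{a\delta^2\tau}+c_j+\tau\omega_j .$$
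Summing over $j$ and using (12),
$$2\langle y,u\rangle\le2-\tau+\frac{152m\Delta_2}{a\tau}+\frac{\tau r^2}a .$$
Multiply by $a/2$, and use $\langle g,x\rangle=a$ and $a>G/2$. $\blacksquare$

We now return from the projected point $x$ to the iterate $x_t$. Define
$$\Psi_c=\tfrac1L\langle\nabla f(x_t),x_t-u\rangle-c\|x_t-u\|^2 .$$

**Lemma A.2.** Let $H_t$ be $\tau$-adapted, and let $u$ be a $\tau$-comparator. Then:

1. $c\Psi_c\le\Delta+mG^2/2$ for every $c\in(0,1]$.
2. If $G^2>152\Delta$, then $\Psi_\tau+\tau RG/4\le77m\Delta/\tau$.
3. In all cases, $\Psi_\tau\le77m\Delta/\tau$.

*Proof.* We have $-\nabla f(x_t)/L=g+e$. With $w=u-x_t$, we also have $u-x=w-e$. Therefore
$$\begin{aligned}\Psi_c-\langle g,u-x\rangle+\frac c2\|u-x\|^2&=\langle g,e\rangle+(1-c)\langle e,w\rangle-\frac c2\|w\|^2+\frac c2\|e\|^2\\&\le\langle g,e\rangle+\Big(\frac1{2c}+\frac c2\Big)\|e\|^2\le\frac{\Delta_1}c .\end{aligned}$$
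By (10), $\langle g,u-x\rangle-\frac c2\|u-x\|^2\le mG^2/(2c)$, which proves claim 1. Taking $c=\tau$ and applying Lemma A.1 proves claim 2. Claim 3 follows from claim 1 if $G^2\le152\Delta$, and from claim 2 otherwise. $\blacksquare$

### A.6 Proof of Theorem 5.2

Write $\bar h_t=h(x_t)/L$. By monotonicity, we may assume that the errors of all iterates considered are positive. Proposition 5.1 gives $\bar h_1\le4R^2$, and (7) gives $\Delta\le2(\bar h_t-\bar h_{t+1})$.

Take $u=[x_t]$. Since $1/\tau\ge2+2/\gamma$, we have $C\le(1-2\tau)\delta R$, so $u$ is a $\tau$-comparator. Averaging the convexity inequality with Assumption 2.1 gives
$$\langle\nabla f(x_t),x_t-u\rangle\ge\tfrac12h(x_t)+\tfrac\mu4\|x_t-u\|^2 .$$
Thus $\Psi_\tau\ge\Psi_{1/(4\kappa)}\ge\bar h_t/2$, and Lemma A.2(1) yields
$$\frac{\bar h_t}{8\kappa}\le\Delta+\frac{mG^2}2.\tag{13}$$

Call the iteration *fast* if $G^2\le152\Delta$. The right side of (13) is then at most $77m\Delta$, so
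$$\bar h_{t+1}\le\Big(1-\frac1{4\kappa K}\Big)\bar h_t.\tag{14}$$

Otherwise call it *slow*. In this case (13) gives $\bar h_t\le5\kappa mG^2$, and Lemma A.2(2) gives
$$\bar h_t-\bar h_{t+1}\ge\frac\tau K\Big(\bar h_t+\beta\sqrt{\bar h_t}\Big),\qquad\beta=\frac{\tau R}{\sqrt{20\kappa m}}.\tag{15}$$
Both (14) and (15) imply $\bar h_{t+1}\le(1-\tau/K)\bar h_t$. This proves the bound with exponent $\tau t/K$.

For the other exponent, we count the slow iterations. By (15), each of them satisfies
$$\sqrt{\bar h_t}-\sqrt{\bar h_{t+1}}\ge\frac{\bar h_t-\bar h_{t+1}}{2\sqrt{\bar h_t}}\ge\frac\tau{2K}\Big(\sqrt{\bar h_t}+\beta\Big).$$
So the nonincreasing quantity $\sqrt{\bar h_t}+\beta$ contracts by the factor $1-\tau/(2K)$ at every slow iteration. For $t\ge1$ it lies between $\beta$ and $2R+\beta$. The number of slow iterations is therefore at most
$$\frac{2K}\tau\ln\Big(1+\frac{2R}\beta\Big)\le t_0 .$$
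At least $t-t_0$ of the iterations $1,\dots,t$ are fast, and (14) proves the bound with exponent $(t-t_0)/(4\kappa K)$.

For the iteration count, use the first exponent if $1/\gamma\le\kappa$. Otherwise use the second, for which $t_0=O\big(\frac m\gamma\ln\frac{2m}\gamma\big)$. $\blacksquare$

### A.7 Proof of Theorem 5.3

Write $h_t=h(x_t)$, and again assume that these errors are positive. Fix $t$, and put $\tau=\tau_t\le1/(8\kappa)$, $x^*=[x_t]$ and $r=\|x_t-x^*\|$.

The point $u=(1-2\tau)x^*$ is a $\tau$-comparator. It is the midpoint of $x^*$ and $u'=(1-4\tau)x^*$. Convexity and smoothness give
$$\langle\nabla f(x_t),x_t-u'\rangle\ge f(x_t)-f(u')\ge h_t-4\tau\Lambda-8\tau^2LB^2 .$$
Average this with Assumption 2.1, and use $\|x_t-u\|^2\le2r^2+8\tau^2B^2$. This gives
$$L\Psi_\tau\ge\Big(\frac\mu4-2\tau L\Big)r^2+\frac12\big(h_t-4\tau\Lambda-8\tau^2LB^2\big)-8\tau^3LB^2\ge\frac{h_t-\phi(\tau)}2,$$
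where $\phi(\tau)=4\tau\Lambda+10\tau^2LB^2$. By Lemma A.2(3) and (7),
$$h_{t+1}\le\Big(1-\frac{\tau_t}K\Big)h_t+\frac{\tau_t}K\phi(\tau_t).$$

Put $\ell_t=3K/\tau_t$ and $M=\ell_{2n+1}^2\,\phi(\tau_{2n+1})$. Since $\phi(\tau)/\tau^2$ is nonincreasing, we have $\phi(\tau_t)\le M/\ell_t^2$ for $t\le2n+1$. Hence
$$h_{t+1}\le\Big(1-\frac3{\ell_t}\Big)h_t+\frac{3M}{\ell_t^3}.$$

For $t\le n+1$, the value $\ell_t=24\kappa K$ is constant. Therefore
$$h_{n+1}\le E+\frac M{\ell_{n+1}^2},\qquad E=4LR^2e^{-n/(8\kappa K)} .$$
For $t\ge n+1$ we have $\ell_{t+1}=\ell_t+1$. Since $(\ell-2)(\ell+1)^2\le\ell^3$, induction gives $h_t\le E+3M/\ell_t^2$ for $n+1\le t\le2n+1$.

Thus $h_{2n+1}\le E+3\phi(\tau_{2n+1})$. Substituting $R=C/\delta$ and $\tau_{2n+1}\le3K/n$ completes the proof. $\blacksquare$
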